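\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Networks with self-adjusting coupling gain:\\
Exact discrete-time distributed median solver\\
with a data-independent exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agreeing on the median protects a network from outliers.
The known discrete-time median solver based on the Implicit-Explicit Method needs no initialization, but it assumes a fixed undirected graph, is only approximate, and needs at least of the order of $1/\epsilon$ iterations to reach accuracy $\epsilon$.
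We remove these three limitations by turning the coupling gain into a state that the agents exchange and rescale.
The resulting update is continuous and time-invariant, and each agent stores three scalars and transmits two.
The graph may be directed and switching, provided that it is uniformly jointly strongly connected, the agents know their out-degrees, and two parameters are chosen from bounds on the network size and the connectivity period.
For constant data, all estimates then converge exponentially to one exact median from every initial condition with positive gains, at an explicit rate that depends neither on the data nor on the initial condition.
With a positive tolerance, the gains stay bounded and the network tracks a median of bounded speed, however fast the other values vary.
\end{abstract}

\section{Introduction}

A sensor network that agrees on the average of its measurements can be misled by a single faulty sensor.
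The median, in contrast, stays within the range of the correct measurements as long as these form a majority.
This has motivated continuous-time median consensus algorithms~\cite{franceschelli,leekimshim} and their use in resilient state estimation~\cite{leekimshim}.

For digital implementation, Lee~\cite{lee} discretized the solver of~\cite{leekimshim}, a design based on blended dynamics~\cite{leeshim}, by the Implicit-Explicit Method.
Theorem~1 of~\cite{lee} states that, on a fixed undirected connected graph and for each $\epsilon>0$, every sufficiently large coupling gain brings all agents asymptotically within $\epsilon$ of the median.
The update is time-invariant and works from any initial condition.
However, a large gain also slows the network down, and the number of iterations grows at least like $1/\epsilon$ (see Section~\ref{sec:comp}).
A trade-off between accuracy and speed remains in the recent framework~\cite{heo}, which treats Lipschitz vector fields on fixed directed graphs.

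Several other discrete-time solvers are available.
A two-layer protocol for switching communication is given in~\cite{vasiljevic}.
The alternating direction method of multipliers (ADMM)~\cite{deplano23,deplano25} and the randomized primal-dual method of~\cite{vanelst} converge linearly to the exact median on undirected graphs.
Their rates rest on an error bound for the problem instance at hand, and exactness requires that the underlying graph eventually stops changing.
Decreasing step sizes give exact but sublinear convergence on random graphs~\cite{yu} and on switching directed graphs~\cite{nedic,lin}.
The result closest to ours is~\cite[Theorem~III.4]{chen}.
It gives linear convergence for sharp problems, such as the median, under switching doubly stochastic weights, by using the geometrically decreasing step sizes of~\cite{goffin}.
Such a schedule needs a common starting time and allows only a bounded total displacement.
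Hence it must be matched to the initial error, and it cannot follow a later change of the data.
Finally, the universal self-stabilizing algorithms of~\cite{diluna} belong to a different model, in which agents exchange histories whose size grows with the network.

In this paper, we keep the Implicit-Explicit structure of~\cite{lee} and let the network adjust its own gain.
We assume column-stochastic weights on a uniformly jointly strongly connected graph, and two parameters chosen from bounds on the network.
For constant data, we prove exact convergence with an error bound $\Lambda^{66}e^{-\gamma n}$ after $n$ iterations.
Here the rate $\gamma$ is fixed by the network alone, and $\Lambda$ measures the initial condition relative to the median.
Neither the size of the outliers nor the gaps between the values enter this bound.
For time-varying data, we prove a tracking bound that involves only the variation of the median itself.
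To our knowledge, this is the first time-invariant and initialization-free median solver with a fixed number of scalars per agent for which a global, data-independent exponential rate has been proved, even on a fixed undirected graph.
The price is two more scalars per agent than in~\cite{lee}.
Also, as in~\cite{lee} and unlike ADMM, the admissible parameters depend on the network.

The design borrows two ideas.
Weights are exchanged as in push-sum~\cite{kempe} and subgradient-push~\cite{nedic}.
Reducing a step size when the iterates stop making progress goes back to~\cite{kesten}; see also the distance-based test of~\cite{pesme} and the zooming quantizers of~\cite{brockett}.
What we add is to use the push-sum weight itself as the adaptive gain.
The agents can then adapt independently and still keep equal votes on the median.

Section~\ref{sec:disc} introduces the coupling.
Section~\ref{sec:med} presents the solver and proves its convergence.
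Section~\ref{sec:comp} compares it with fixed-gain solvers by means of lower bounds, and Section~\ref{sec:conc} concludes.

\section{Discretization of networks under self-adjusting diffusive coupling}\label{sec:disc}

Let $\mathcal N:=\{1,\dots,N\}$ index the agents, and let $f_i$ be the vector field of agent $i$.
The Implicit-Explicit step of~\cite{lee} can be written as
\begin{equation}\label{eq:imex}
0=f_i(x_i[n+1])+\sum_{j\in\mathcal N}c_{ij}\bigl(x_j[n]-x_i[n+1]\bigr),
\end{equation}
with $c_{ii}=1$ and $c_{ij}=k\alpha_{ij}$ for $j\ne i$, where $k$ is the coupling gain and $[\alpha_{ij}]$ is a symmetric adjacency matrix.

We instead give each agent $j$ a gain $w_j[n]>0$, which it splits between itself and its current out-neighbors.
That is, we take $c_{ij}=a_{ij}[n]w_j[n]$, where $A[n]=[a_{ij}[n]]$ is nonnegative and column-stochastic with a positive diagonal.
For $i\ne j$, the entry $a_{ij}[n]$ is positive only if $j$ sends to $i$ at time $n$.
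Agent $i$ computes
\begin{equation}\label{eq:mix}
\hat w_i[n]:=\sum_{j}a_{ij}[n]w_j[n],\qquad
\hat x_i[n]:=\frac{1}{\hat w_i[n]}\sum_j a_{ij}[n]w_j[n]x_j[n],
\end{equation}
and~\eqref{eq:imex} becomes $x_i[n+1]=\hat x_i[n]+f_i(x_i[n+1])/\hat w_i[n]$.
Summing over the agents gives
$$
\sum_i\hat w_i[n]x_i[n+1]=\sum_i w_i[n]x_i[n]+\sum_i f_i(x_i[n+1]).
$$
Thus a synchronized network follows the blended vector field $\sum_i f_i$ with time step $1/\sum_iw_i[n]$.
Every $f_i$ has the same coefficient, however unequal the gains are.

We quantify connectivity as follows.

\begin{assumption}\label{ass:mix}
There are an integer $T\ge1$ and numbers $\delta>0$ and $\kappa\ge1$ such that, for every $n\ge0$, all entries of $A[n+T-1]\cdots A[n]$ lie in $[\delta,\kappa\delta]$, and all row sums of $A[n]\cdots A[0]$ are at least $\delta$.
\QEDB
\end{assumption}

The Appendix verifies this assumption, with locally computable weights, whenever the union of the directed graphs over any $B$ consecutive steps is strongly connected for some fixed $B$.
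This includes every graph allowed in~\cite{lee}.

\section{Exact discrete-time distributed median solver}\label{sec:med}

Agent $i$ holds a value $o_i[n]\in\mathbb R$.
With the values sorted as $o^s_1[n]\le\dots\le o^s_N[n]$, the set of medians is
$$
\mathcal M[n]:=\bigl[m^-[n],\,m^+[n]\bigr],\qquad
m^-[n]:=o^s_{\lceil N/2\rceil}[n],\qquad m^+[n]:=o^s_{\lfloor N/2\rfloor+1}[n],
$$
as in~\cite{lee}.
We take $f_i(x)$ to be the sign of $o_i[n]-x$, with any value in $[-1,1]$ allowed at $x=o_i[n]$.
Then~\eqref{eq:imex} has a unique solution, which is~\eqref{eq:x} below.%
\footnote{When the saturation in~\eqref{eq:x} is inactive, this solution is $o_i[n]$. The formula in~\cite{lee} returns the local average in that case.}

It remains to adjust the gains.
Far from the median, the estimates drift steadily, and the gain should fall so that the steps grow.
Near the median, the drift stops, and the gain should rise.
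An agent distinguishes the two situations by comparing $x_i$ with a low-pass filtered copy $r_i$, which it does not transmit.
With $\sat(s):=\max\{-1,\min\{1,s\}\}$, the proposed network is
\begin{subequations}\label{eq:net}
\begin{align}
x_i[n+1]&=\hat x_i[n]+\frac{s_i[n]}{\hat w_i[n]},
& s_i[n]&:=\sat\bigl(\hat w_i[n](o_i[n]-\hat x_i[n])\bigr),\label{eq:x}\\
w_i[n+1]&=e^{\gamma\theta_i[n]}\,\hat w_i[n],
& \theta_i[n]&:=\sat\Bigl(2-\frac{\hat w_i[n]}{K}\bigl(|x_i[n]-r_i[n]|+\epsilon\bigr)\Bigr),\label{eq:w}\\
r_i[n+1]&=e^{-2\gamma}r_i[n]+(1-e^{-2\gamma})x_i[n].\label{eq:r}
\end{align}
\end{subequations}
Here $\epsilon\ge0$ is a tolerance, which may be zero, and the parameters satisfy
\begin{equation}\label{eq:par}
K\ge5120\,\kappa^2T,\qquad 0<\gamma\le\frac{\delta}{64K}.
\end{equation}
We have not optimized the numerical constants.

For any initial condition $x_i[0],r_i[0]\in\mathbb R$ and $w_i[0]>0$, the gains stay positive, so the solution exists for all $n$.
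Write $\|x\|_\Xi$ for the distance from $x$ to a set $\Xi$.
Let $X:=(x_1,\dots,x_N)$ and $\osc X:=\max_ix_i-\min_ix_i$.
Fix any $c\in\mathcal M[0]$, and define
\begin{align*}
\err[n]&:=\max\Bigl\{\max_i\|x_i[n]\|_{\mathcal M[n]},\ \osc X[n]\Bigr\},\\
\Lambda&:=\frac1\gamma+\epsilon+\max_i\Bigl(w_i[0]+\frac1{w_i[0]}+|x_i[0]-c|+|r_i[0]-c|\Bigr).
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:mix} and~\eqref{eq:par} hold and that the values $o_i$ are constant, with median set $\mathcal M$.
Then every solution of~\eqref{eq:net} with positive initial gains has the following properties.
\begin{enumerate}
\item[(a)] If $\epsilon=0$, there is $m^*\in\mathcal M$ such that
$$|x_i[n]-m^*|\le\Lambda^{66}e^{-\gamma n}\qquad\text{for all } i\in\mathcal N,\ n\ge0.$$
\item[(b)] If $\epsilon>0$, then $\limsup_{n\to\infty}w_i[n]\le1/(4\gamma\epsilon)$ for all $i\in\mathcal N$, and
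$$\err[n]\le\epsilon\qquad\text{for all } n\ge\gamma^{-1}\bigl(66\ln\Lambda+\ln(2/\epsilon)\bigr).$$
\end{enumerate}
\QEDB
\end{theorem}

In case (a), each $x_i$ has finite total variation, so there is no persistent chattering.
The gains then tend to infinity, and the step sizes $1/\hat w_i$ tend to zero.
On a fixed undirected connected graph, one can take $1/\gamma=O(Nd_{\max}\log N/\lambda_2)$, where $d_{\max}$ is the largest degree and $\lambda_2$ is the algebraic connectivity (see the Appendix).

We prove Theorem~\ref{thm:main} together with its extension to time-varying values.

\begin{theorem}\label{thm:track}
Suppose that Assumption~\ref{ass:mix} and~\eqref{eq:par} hold and that, for some $\eta,\sigma\ge0$,
\begin{equation}\label{eq:var}
|m^\pm[n]-m^\pm[t]|\le\eta+\sigma|n-t|\qquad\text{for all } n,t\ge0.
\end{equation}
If $\sigma=0$, let $\epsilon\ge0$ and $E:=\eta$.
If $\sigma>0$, let $\epsilon>0$ and
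$$E:=\eta+\frac\sigma\gamma\ln\frac{1+\sigma/\epsilon}{\gamma^3}.$$
Then every solution of~\eqref{eq:net} with positive initial gains satisfies
\begin{equation}\label{eq:track}
\err[n]\le(\Lambda+\eta+\sigma)^{66}e^{-\gamma n}+\frac\epsilon2+2E\qquad\text{for all } n\ge0.
\end{equation}
\QEDB
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:track}]
We work in the setting of Theorem~\ref{thm:track} and write $\Lambda$ for $\Lambda+\eta+\sigma$.
Put
$$
\rho:=e^\gamma,\qquad \beta:=\rho^{-2},\qquad D:=\frac{K}{80\kappa\delta},\qquad
h[n]:=\frac1{\sum_iw_i[n]},\qquad g[n]:=Dh[n].
$$
Here $h$ is the time step of the blended dynamics, and $g$ will bound the disagreement.
Column sums equal one, so $N\delta\le1$.
Hence~\eqref{eq:par} gives
\begin{equation}\label{eq:const}
D\ge\frac{64\kappa T}{\delta}\ge64N,\qquad \gamma D\le\frac1{5120},\qquad \gamma\kappa T<10^{-5}.
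\end{equation}
In particular, $\rho^{2T}\le1.001$, and each of $N$, $T$, $D$, $1/\delta$, and $10^5$ is at most $1/\gamma\le\Lambda$.
Define the integers
$$\tau_0:=\lceil\gamma^{-1}\ln\gamma^{-1}\rceil,\qquad \tau:=\lceil\gamma^{-1}\ln\Lambda\rceil.$$
They satisfy $T\le\tau_0\le\tau\le\Lambda^2$, $\rho^{-\tau_0}\le\gamma$, and $\Lambda\le\rho^\tau\le\rho\Lambda$.
The network is invariant under $(x,r,o)\mapsto(-x,-r,-o)$, so every one-sided estimate below has a mirror image.

\smallskip
\emph{Step 1: A priori bounds.}
Since $\sum_i\hat w_i[n]=\sum_iw_i[n]$ and $|\theta_i[n]|\le1$, we have
\begin{equation}\label{eq:slow}
\rho^{-1}h[n]\le h[n+1]\le\rho h[n].
\end{equation}
The left inequality is an equality if all $\theta_i[n]=1$, and the right one is an equality if all $\theta_i[n]=-1$.
We use~\eqref{eq:slow} throughout to compare $h$ or $g$ at different times.

The row sum condition in Assumption~\ref{ass:mix} gives $\hat w_i[n]\ge\rho^{-n}\delta/\Lambda\ge\rho^{-n}\Lambda^{-2}$.
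Each $\hat x_i[n]$ is a convex combination of the $x_j[n]$, so
$$\max_i|x_i[n]-c|\le\Lambda+\Lambda^2(\rho^n-1)/\gamma\le\Lambda^3\rho^n.$$
Also, $r_i[n]$ is a convex combination of $r_i[0]$ and earlier values of $x_i$, and $\Lambda^{-1}\le g[0]\le\Lambda^2$.
Therefore, for all $n\ge0$,
\begin{equation}\label{eq:apriori}
\rho^{-\tau-n}\le g[n]\le\rho^{2\tau+n},\qquad
|x_i[n]-c|\le\rho^{3\tau+n},\qquad |r_i[n]-c|\le\rho^{3\tau+n}.
\end{equation}

\smallskip
\emph{Step 2: Synchronization.}
Let $\Theta[n]:=\diag(e^{\gamma\theta_i[n]})$.
For $t\ge0$ and $n=t+T-1$, let
$$G:=A[n]\Theta[n-1]A[n-1]\cdots\Theta[t]A[t].$$
The entries of $G$ lie in $[\rho^{-T}\delta,\rho^T\kappa\delta]$, and $\hat w[n]=Gw[t]$.
It follows that
\begin{equation}\label{eq:share}
\delta/2\le\hat w_i[n]h[n]\le2\kappa\delta,\qquad n\ge T.
\end{equation}

We have $X[n+1]=P[n]X[n]+U[n]$, where $P[n]:=\diag(\hat w[n])^{-1}A[n]\diag(w[n])$ is row-stochastic and $U_i[n]:=s_i[n]/\hat w_i[n]$.
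By~\eqref{eq:share}, $\osc U[n]\le4h[n]/\delta$ for $n\ge T$.
For $n=t+T-1$,
$$P[n]\cdots P[t]=\diag(Gw[t])^{-1}\,G\,\diag(w[t]).$$
Every entry in column $j$ of this product is at least $w_j[t]h[t]/(2\kappa)$, and these lower bounds sum to $1/(2\kappa)$.
So the product contracts $\osc$ by the factor $1-1/(2\kappa)$.
A single $P[n]$ does not increase $\osc$.
Hence a product of $j\ge0$ consecutive factors multiplies $\osc$ by at most $e^{-\lfloor j/T\rfloor/(2\kappa)}\le2e^{-(j+1)/(2\kappa T)}$.
For $n\ge T$, we obtain
$$
\osc X[n]\le2e^{-(n-T)/(2\kappa T)}\osc X[T]+\frac{8h[n]}{\delta}\sum_{j\ge1}\rho^je^{-j/(2\kappa T)}.
$$
By~\eqref{eq:const}, the series is at most $\sum_{j\ge1}e^{-j/(4\kappa T)}\le4\kappa T$, so the second term is at most $g[n]/2$.
By~\eqref{eq:const} and~\eqref{eq:apriori}, the first term is at most $8\rho^{3\tau-6n}$.
For $n\ge\tau$, this is at most $8\rho^{-2\tau-n}\le g[n]/2$.
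Thus
\begin{equation}\label{eq:sync}
\osc X[n]\le g[n],\qquad n\ge\tau.
\end{equation}

\smallskip
\emph{Step 3: Motion of the weighted average.}
Let $\bar x[n]:=h[n]\sum_iw_i[n]x_i[n]$ and $v[n]:=\bar x[n+1]-\bar x[n]$, and let $n\ge\tau$.
The point
$$y:=h[n]\sum_i\hat w_i[n]x_i[n+1]=\bar x[n]+h[n]\sum_is_i[n]$$
is a convex combination of the $x_i[n+1]$, and $\sum_i\hat w_i[n](x_i[n+1]-y)=0$.
Therefore
$$\bar x[n+1]-y=h[n+1]\sum_i\bigl(w_i[n+1]-\hat w_i[n]\bigr)\bigl(x_i[n+1]-y\bigr).$$
Since $|w_i[n+1]-\hat w_i[n]|\le(\rho-1)w_i[n+1]$, the bound~\eqref{eq:sync} gives
\begin{equation}\label{eq:blend}
\Bigl|v[n]-h[n]\sum_is_i[n]\Bigr|\le(\rho-1)g[n+1]\le2\gamma g[n]\le\frac{h[n]}2.
\end{equation}
Consequently,
\begin{equation}\label{eq:speed}
|v[n]|\le2Nh[n]\le g[n]/32,\qquad |x_i[n+1]-\bar x[n]|\le2g[n].
\end{equation}

By~\eqref{eq:x}, $x_i[n+1]>o_i[n]$ implies $s_i[n]=-1$.
More than half of the values are at most $m^+[n]$, and at least half are at most $m^-[n]$.
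So $\sum_is_i[n]\le-1$ if all $x_i[n+1]>m^+[n]$, and $\sum_is_i[n]\le0$ if all $x_i[n+1]>m^-[n]$.
With~\eqref{eq:blend} and~\eqref{eq:speed}, this yields
\begin{align}
\bar x[n]>m^+[n]+2g[n]&\ \Longrightarrow\ v[n]\le-h[n]/2,\label{eq:high}\\
\bar x[n]>m^-[n]+2g[n]&\ \Longrightarrow\ v[n]\le2\gamma g[n].\label{eq:weak}
\end{align}
We call a time $n\ge\tau$ \emph{high} if the premise of~\eqref{eq:high} holds.

\smallskip
\emph{Step 4: Every agent detects a steady drift.}
Define $\bar r[\tau]:=\bar x[\tau]$ and $\bar r[n+1]:=\beta\bar r[n]+(1-\beta)\bar x[n]$.
The lag $\ell:=\bar x-\bar r$ satisfies $\ell[\tau]=0$ and $\ell[n+1]=\beta\ell[n]+v[n]$.
We will use
\begin{equation}\label{eq:series}
(1-\beta)\sum_{j\ge1}\beta^{j-1}\rho^j=1+\rho,\qquad 1-\beta\ge\gamma.
\end{equation}
Subtracting the recursion for $\bar r$ from~\eqref{eq:r}, and using~\eqref{eq:apriori}, \eqref{eq:sync}, and~\eqref{eq:series}, we get
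$$|r_i[n]-\bar r[n]|\le2\rho^{4\tau}\beta^{n-\tau}+(1+\rho)g[n].$$
For $n\ge8\tau$, the first term is at most $2\rho^{-2\tau-n}\le g[n]$.
Hence
\begin{equation}\label{eq:lag}
\bigl|x_i[n]-r_i[n]-\ell[n]\bigr|\le5g[n],\qquad n\ge8\tau.
\end{equation}
By~\eqref{eq:speed} and~\eqref{eq:series}, $|\ell[t]|\le(g[t]/32)\sum_{j\ge1}\beta^{j-1}\rho^j\le g[t]/\gamma$ for $t\ge\tau$.
Thus
\begin{equation}\label{eq:forget}
\beta^{n-t}|\ell[t]|\le\rho^{-(n-t)}g[n]/\gamma\le g[n],\qquad t\ge\tau,\quad n\ge t+\tau_0.
\end{equation}

Now let $n\ge8\tau$, and suppose that the times $n-\tau_0,\dots,n-1$ are all high.
Then~\eqref{eq:high} and~\eqref{eq:forget} give
$$\ell[n]\le g[n]-\frac{h[n]}2\sum_{j=1}^{\tau_0}\beta^{j-1}\rho^{-j}\le g[n]-\frac{h[n]}{8\gamma},$$
because the sum equals $\rho^{-1}(1-\rho^{-3\tau_0})/(1-\rho^{-3})\ge\rho^{-1}(1-\gamma^3)/(3\gamma)\ge1/(4\gamma)$.
By~\eqref{eq:lag}, \eqref{eq:share}, and~\eqref{eq:par},
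$$\hat w_i[n]\,|x_i[n]-r_i[n]|\ge\frac{\delta}{16\gamma}-3\delta D\ge4K-\frac{3K}{80}\ge3K.$$
So $\theta_i[n]=-1$ for every $i$.
We have shown that
\begin{equation}\label{eq:grow}
n\ge8\tau\ \text{ and }\ n-\tau_0,\dots,n-1\text{ all high}\quad\Longrightarrow\quad h[n+1]=\rho h[n].
\end{equation}

\smallskip
\emph{Step 5: The average reaches the median and stays near it.}
We first bound $h$ from below when $\epsilon>0$.
Let $n\ge\tau$.
If $h[n]\le8\gamma\epsilon$, then~\eqref{eq:share} gives $\hat w_i[n]\epsilon\ge\delta/(16\gamma)\ge4K$ for every $i$, so $h[n+1]=\rho h[n]$.
Otherwise $h[n+1]\ge4\gamma\epsilon$.
By induction, $h[n]\ge\min\{4\gamma\epsilon,\rho^{n-\tau}h[\tau]\}$.
Since $h[\tau]=g[\tau]/D\ge\rho^{-3\tau}$ and $4\gamma\epsilon\le\rho^\tau$, we obtain
\begin{equation}\label{eq:floor}
h[n]\ge4\gamma\epsilon,\qquad n\ge8\tau.
\end{equation}

Next, some time in $[8\tau,30\tau]$ is not high.
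Otherwise, \eqref{eq:grow} and~\eqref{eq:apriori} would give $g[30\tau]=\rho^{21\tau}g[9\tau]\ge\rho^{11\tau}$.
Moreover, $\bar x$ would decrease on this interval, so that~\eqref{eq:var} and~\eqref{eq:apriori} would give
$$2g[30\tau]<\bar x[30\tau]-m^+[30\tau]\le\bar x[8\tau]-c+\eta+30\sigma\tau\le\rho^{11\tau}+\rho^{4\tau}.$$
This is a contradiction.

Let $n\ge30\tau$ be high, and let $t\ge8\tau$ be the last earlier time that is not high.
By~\eqref{eq:speed}, $\bar x[t+1]-3g[t+1]\le m^+[t]$.
At a high time $j$, the increment of $\bar x-3g$ is at most $-h[j]/2+3\gamma g[j]\le-h[j]/4$.
With~\eqref{eq:var}, this gives
\begin{equation}\label{eq:exc}
\bar x[n]-3g[n]-m^+[n]\le\eta+\sigma+\sum_{j=t+1}^{n-1}\Bigl(\sigma-\frac{h[j]}4\Bigr).
\end{equation}
If $\sigma=0$, the right-hand side is at most $\eta=E$.
If $\sigma>0$, then~\eqref{eq:grow} and~\eqref{eq:floor} give $h[j]/4\ge\gamma\epsilon\rho^{\,j-t-1-\tau_0}$ for $t+1+\tau_0\le j<n$.
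So the number of positive terms in the sum is at most $\tau_0+1+\gamma^{-1}\ln\bigl((1+\sigma/\epsilon)/\gamma\bigr)$.
Each is at most $\sigma$, and the right-hand side of~\eqref{eq:exc} is therefore at most
$$\eta+3\sigma+\frac\sigma\gamma\ln\frac{1+\sigma/\epsilon}{\gamma^2}\le E.$$
The resulting bound $\bar x[n]\le m^+[n]+E+3g[n]$ is trivial if $n$ is not high.
Together with its mirror image, it gives
\begin{equation}\label{eq:near}
\|\bar x[n]\|_{\mathcal M[n]}\le E+3g[n],\qquad n\ge30\tau.
\end{equation}

\smallskip
\emph{Step 6: Near the median, every agent raises its gain.}
We claim that, for $30\tau\le t<n$,
\begin{equation}\label{eq:disp}
|\bar x[n]-\bar x[t]|\le E+\eta+\sigma(n-t)+9\rho^{n-t}g[n].
\end{equation}
Put $\bar g:=\rho^{n-t}g[n]$.
Then $g[j]\le\rho^{-(j-t)}\bar g$ for $t\le j\le n$, and so $2\gamma\sum_{j=t}^{n-1}g[j]\le3\bar g$.
If the premise of~\eqref{eq:weak} holds at all times $t,\dots,n-1$, then $\bar x[n]-\bar x[t]\le3\bar g$.
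Otherwise, let $j$ be the last of these times at which it fails.
By~\eqref{eq:speed}, $\bar x[j+1]\le m^-[j]+3\bar g$.
Then~\eqref{eq:weak} and~\eqref{eq:var} give
$$\bar x[n]\le m^-[j]+6\bar g\le m^-[t]+\eta+\sigma(n-t)+6\bar g.$$
By~\eqref{eq:near}, $m^-[t]\le\bar x[t]+E+3\bar g$.
This proves the upper bound on $\bar x[n]-\bar x[t]$ in~\eqref{eq:disp}, and the lower bound is its mirror image.

Let $n\ge31\tau$ and $J:=n-30\tau\ge\tau_0$.
Solving the recursion for $\bar r$ gives
$$
\ell[n]=\beta^J\ell[30\tau]+(1-\beta)\sum_{j\ge1}\beta^{j-1}\bigl(\bar x[n]-\bar x[n-\min\{j,J\}]\bigr).
$$
By~\eqref{eq:forget}, \eqref{eq:disp}, and~\eqref{eq:series},
$$|\ell[n]|\le g[n]+E+\eta+\frac{\sigma}{1-\beta}+9(1+\rho)g[n]\le2E+20g[n],$$
where we used $\eta+\sigma/\gamma\le E$.
The upper bound in~\eqref{eq:share} reads $\hat w_i[n]\le K/(40g[n])$.
With~\eqref{eq:lag}, we get
$$\frac{\hat w_i[n]}K\bigl(|x_i[n]-r_i[n]|+\epsilon\bigr)\le\frac{2E+\epsilon+25g[n]}{40g[n]}.$$
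If $15g[n]\ge2E+\epsilon$, then all $\theta_i[n]=1$ and $g[n+1]=g[n]/\rho$.
Otherwise $g[n+1]\le(2E+\epsilon)/14$.
Since $g[31\tau]\le\rho^{33\tau}$, induction gives
\begin{equation}\label{eq:decay}
g[n]\le\max\Bigl\{\rho^{64\tau-n},\ \frac{2E+\epsilon}{14}\Bigr\},\qquad n\ge31\tau.
\end{equation}

\smallskip
\emph{Step 7: Conclusion.}
For $n\ge31\tau$, the bounds~\eqref{eq:sync}, \eqref{eq:near}, and~\eqref{eq:decay} give
$$\err[n]\le E+4g[n]\le2E+\epsilon/2+\rho^{65\tau-n}.$$
For $n<31\tau$, the bounds~\eqref{eq:apriori} and~\eqref{eq:var} give $\err[n]\le2\rho^{3\tau+n}+\eta+\sigma n\le3\rho^{65\tau-n}$.
Since $3\rho^{65\tau}\le3(\rho\Lambda)^{65}\le\Lambda^{66}$, this proves~\eqref{eq:track}.

For constant values, take $\eta=\sigma=E=0$.
Theorem~\ref{thm:main}(b) follows from~\eqref{eq:track} and~\eqref{eq:floor}.
If also $\epsilon=0$, then Step~6 gives $g[n+1]=g[n]/\rho$ for all $n\ge31\tau$.
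By~\eqref{eq:speed}, $\sum_{j\ge n}|v[j]|\le g[n]/(16\gamma)$ for these $n$.
Hence $\bar x[n]$ has a limit $m^*$, which belongs to $\mathcal M$ by~\eqref{eq:near}, and
$$|x_i[n]-m^*|\le g[n]+\frac{g[n]}{16\gamma}\le\rho^{65\tau-n},\qquad n\ge31\tau.$$
For $n<31\tau$, we have $|x_i[n]-m^*|\le|x_i[n]-x_i[31\tau]|+\rho^{34\tau}\le3\rho^{34\tau}\le3\rho^{65\tau-n}$.
This proves Theorem~\ref{thm:main}(a).
\end{IEEEproof}

\medskip
Condition~\eqref{eq:var} concerns only the median.
This gives resilience against corrupted measurements, provided that all agents still execute~\eqref{eq:net}.

\begin{corollary}\label{cor:res}
Suppose that Assumption~\ref{ass:mix} and~\eqref{eq:par} hold and that $\epsilon=0$.
Suppose also that, at each time, more than half of the values lie in a fixed interval $[o^*-\nu,o^*+\nu]$, while the others are arbitrary.
Then $\limsup_{n\to\infty}|x_i[n]-o^*|\le5\nu$ for all $i$.
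If $\nu=0$, then $x_i[n]\to o^*$ exponentially with rate $\gamma$.
\QEDB
\end{corollary}

\begin{IEEEproof}
The interval contains $\mathcal M[n]$ for every $n$.
Apply Theorem~\ref{thm:track} with $\eta=2\nu$ and $\sigma=0$.
\end{IEEEproof}

\medskip
With one more stored and transmitted scalar, a unique median is found in finitely many steps.
Let $z_i[0]\in\mathbb R$ be arbitrary, and let $z_i[n+1]$ be a point of $\{o_i\}\cup\{z_j[n]:a_{ij}[n]>0\}$ that is nearest to $x_i[n]$.

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:main}(a), suppose that $\mathcal M=\{m^*\}$, as is always the case for odd $N$.
Choose $\Delta\in(0,1]$ such that each $o_j$ and each $z_j[0]$ either equals $m^*$ or is at distance at least $\Delta$ from it.
Then $z_i[n]=m^*$ for all $i$ and all $n\ge T+2+\gamma^{-1}\bigl(66\ln\Lambda+\ln(2/\Delta)\bigr)$.
\QEDB
\end{corollary}

\begin{IEEEproof}
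Let $n_1$ be the smallest integer larger than $\gamma^{-1}(66\ln\Lambda+\ln(2/\Delta))$.
For $n\ge n_1$, we have $|x_i[n]-m^*|<\Delta/2$.
Every candidate is one of the $o_j$ or $z_j[0]$, so from time $n_1$ on, an agent selects $m^*$ whenever it is available.
Some agent $j$ has $o_j=m^*$, and thus $z_j[n]=m^*$ for $n\ge n_1+1$.
Every product of $T$ consecutive matrices $A[n]$ is positive, so this value reaches all agents in $T$ more steps.
They keep it because $a_{ii}[n]>0$.
\end{IEEEproof}

\section{Comparison with fixed-gain solvers}\label{sec:comp}

Consider the example simulated in~\cite{lee}: three agents on the complete graph with unit weights, and $(o_1,o_2,o_3)=(0,1,100)$.
The solver of~\cite{lee} reads
$$(1+2k)x_i[n+1]=x_i[n]+k\sum_{j\ne i}x_j[n]+\hat s_i[n],$$
where $|\hat s_i[n]|\le1$, and $\hat s_3[n]=1$ whenever all states are at most $3$.
Suppose that $\limsup_n|x_i[n]-1|\le\epsilon\le1$ for all $i$.
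For large $n$,
$$(1+2k)(x_3[n+1]-x_3[n])=1+k(x_1[n]+x_2[n]-2x_3[n]).$$
The lower limit of the right-hand side is at least $1-4k\epsilon$.
Since $x_3$ is bounded, we must have $4k\epsilon\ge1$.
In particular, no gain gives exact convergence.
Moreover, $\min_ix_i$ decreases by at most $1/(1+2k)\le2\epsilon$ per step.
Starting from $x_i[0]=1+R$, the solver therefore needs at least $(R-\epsilon)/(2\epsilon)$ iterations to reach accuracy $\epsilon$.
By Theorem~\ref{thm:main}, the network~\eqref{eq:net} with fixed $K$ and $\gamma$, started with $w_i[0]=1$ and $r_i[0]=x_i[0]$, needs $O(\log(2+R)+\log(1/\epsilon))$ iterations.

The obstruction is not specific to that solver.
It applies to a broad class of updates in which the estimate is the only state, which explains why~\eqref{eq:net} has auxiliary states.

\begin{proposition}\label{prop:one}
Let $N\ge3$, and consider a network $x_i[n+1]=F_i(o_i,X[n])$ with $x_i\in\mathbb R$.
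Suppose that $\limsup_n\|x_i[n]\|_{\mathcal M}\le\epsilon$ for all $i$, all constant values, and all initial conditions.
\begin{enumerate}
\item[(a)] If every $F_i(o_i,\cdot)$ is continuous, then $\epsilon>0$.
\item[(b)] If every $F_i(o_i,\cdot)$ is $1$-Lipschitz in the maximum norm, then a solution that starts in consensus at distance $R$ from $\mathcal M$ needs at least $(R-\epsilon)/(2\epsilon)$ iterations to come within $\epsilon$ of $\mathcal M$.
\end{enumerate}
\QEDB
\end{proposition}

\begin{IEEEproof}
Let $1_N$ be the vector of ones.
Fix $i$, $o_i$, and $b\in\mathbb R$, and give all other agents the value $b$, so that $\mathcal M=\{b\}$.

For (a), suppose that $\epsilon=0$.
Then $X[n]\to b1_N$, and continuity gives $F_i(o_i,b1_N)=b$.
Since $i$, $o_i$, and $b$ are arbitrary, every consensus state is an equilibrium for all values.
This contradicts convergence to the median.

For (b), we have $|F_i(o_i,b1_N)-b|\le\|X[n]-b1_N\|_\infty+|x_i[n+1]-b|$ for every $n$, so $|F_i(o_i,b1_N)-b|\le2\epsilon$.
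Hence, for any values, the first step from a consensus state has maximum norm at most $2\epsilon$.
By the Lipschitz property, so do all later steps.
\end{IEEEproof}

\medskip
Synchronous ADMM with a fixed penalty on a fixed graph has a similar speed limit.
It iterates a nonexpansive map, and the values $o_i$ enter this map and the estimates only through proximal steps whose lengths are bounded independently of the values.
From the zero state, the first increment, and hence every increment, is therefore bounded independently of the values.
Approaching a median of size $R$ thus takes $\Omega(R)$ iterations.
Although the convergence is linear for each instance, it cannot satisfy a uniform bound like that of Theorem~\ref{thm:main}(a).

\section{Conclusion}\label{sec:conc}

Exchanging and rescaling the coupling gain makes the Implicit-Explicit median solver exact, with an iteration count that is logarithmic in the accuracy and in the initial error.
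Under Assumption~\ref{ass:mix} and the choice~\eqref{eq:par}, this holds on switching directed graphs, and the update remains time-invariant and initialization-free.
Our constants are conservative, and for general directed graphs the guaranteed rate is exponentially small in $N$, as are the mixing bounds used in~\cite{nedic}.
It remains to be seen whether $K$ and $\gamma$ can be tuned without any bound on the network, and whether the method extends to vector-valued blended dynamics.

\begin{thebibliography}{99}

\bibitem{franceschelli}
M.~Franceschelli, A.~Giua, and A.~Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, 2017.

\bibitem{leekimshim}
J.~G. Lee, J.~Kim, and H.~Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, 2020.

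\bibitem{lee}
J.~G. Lee, ``Networks obtained by Implicit-Explicit Method: Discrete-time distributed median solver,'' arXiv:2106.09899, 2021.

\bibitem{leeshim}
J.~G. Lee and H.~Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 2020.

\bibitem{heo}
J.~Heo, H.~Shim, and J.~G. Lee, ``Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics,'' arXiv:2610.29656, 2026.

\bibitem{vasiljevic}
G.~Vasiljevi\'c, T.~Petrovi\'c, B.~Arbanas, and S.~Bogdan, ``Dynamic median consensus for marine multi-robot systems using acoustic communication,'' \emph{IEEE Robot. Autom. Lett.}, vol.~5, no.~4, 2020.

\bibitem{deplano23}
D.~Deplano, N.~Bastianello, M.~Franceschelli, and K.~H. Johansson, ``A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.

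\bibitem{deplano25}
D.~Deplano, N.~Bastianello, M.~Franceschelli, and K.~H. Johansson, ``Optimization and learning in open multi-agent systems,'' arXiv:2501.16847, 2025.

\bibitem{vanelst}
A.~van Elst, O.~Fercoq, I.~Colin, and S.~Cl\'emen\c{c}on, ``Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning,'' arXiv:2601.20571, 2026.

\bibitem{yu}
S.~Yu, Y.~Chen, and S.~Kar, ``Dynamic median consensus over random networks,'' arXiv:2110.05317, 2021.

\bibitem{nedic}
A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3, 2015.

\bibitem{lin}
Y.~Lin and J.~Liu, ``Subgradient-push is of the optimal convergence rate,'' arXiv:2203.16623, 2022.

\bibitem{chen}
S.~Chen, A.~Garcia, and S.~Shahrampour, ``On distributed non-convex optimization: Projected subgradient method for weakly convex problems in networks,'' arXiv:2004.13233, 2020.

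\bibitem{goffin}
J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Program.}, vol.~13, 1977.

\bibitem{diluna}
G.~A. Di~Luna and G.~Viglietta, ``Universal finite-state and self-stabilizing computation in anonymous dynamic networks,'' arXiv:2409.00688, 2024.

\bibitem{kempe}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2003.

\bibitem{kesten}
H.~Kesten, ``Accelerated stochastic approximation,'' \emph{Ann. Math. Statist.}, vol.~29, no.~1, 1958.

\bibitem{pesme}
S.~Pesme, A.~Dieuleveut, and N.~Flammarion, ``On convergence-diagnostic based step sizes for stochastic gradient descent,'' in \emph{Proc. Int. Conf. Machine Learning}, 2020.

\bibitem{brockett}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

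\end{thebibliography}

\appendix[Values of $T$, $\delta$, and $\kappa$ in Assumption~\ref{ass:mix}]

The following estimates are standard and are included for completeness.

\emph{Switching directed graphs.}
Suppose that the union of the graphs over any $B$ consecutive steps is strongly connected.
Let $d_j^{\rm out}[n]$ be the number of out-neighbors of agent $j$ at time $n$.
As in~\cite{nedic}, set $a_{ij}[n]=1/(1+d_j^{\rm out}[n])$ if $i=j$ or if $j$ sends to $i$, and $a_{ij}[n]=0$ otherwise.
All positive entries are at least $1/N$.
Since the diagonals are positive, the support of a column of $A[n]\cdots A[t]$ never shrinks as $n$ increases.
By connectivity, it gains an element every $B$ steps until it equals $\mathcal N$.
The condition on the entries therefore holds with
$$T=NB,\qquad \delta=N^{-NB},\qquad \kappa=1/\delta.$$
A product of at most $T$ factors has diagonal entries at least $\delta$.
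A longer product is a product of $T$ factors multiplied on the right by a column-stochastic matrix, so all its entries are at least $\delta$.
This gives the row sum condition.
The argument remains valid when $N$ and $B$ in these formulas are replaced by integer upper bounds.

\emph{Doubly stochastic weights.}
Suppose that every $A[n]$ is doubly stochastic and that, for all $n$,
$$\bigl\|A[n+B-1]\cdots A[n]-1_N1_N^\top/N\bigr\|_2\le q<1.$$
Let $T=B\lceil\ln(2N)/(1-q)\rceil$.
Every entry of a product of $T$ consecutive factors is within $q^{T/B}\le1/(2N)$ of $1/N$, and all row sums equal one.
Thus we can take $\delta=1/(2N)$ and $\kappa=3$, and~\eqref{eq:par} permits
$$\frac1\gamma=O\Bigl(\frac{NB\log(2N)}{1-q}\Bigr).$$

\emph{Fixed undirected connected graphs.}
In the setting of~\cite{lee} with $N\ge2$, let $d_i:=\sum_j\alpha_{ij}$, and let $\lambda_2>0$ be the second smallest eigenvalue of the Laplacian matrix.
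Use the lazy Metropolis weights $a_{ij}=\alpha_{ij}/(2\max\{d_i,d_j\})$ for $i\ne j$ and $a_{ii}=1-\sum_{j\ne i}a_{ij}\ge1/2$.
Then $A$ is symmetric, doubly stochastic, and positive semidefinite.
The matrix $I-A$ is a Laplacian with edge weights at least $\alpha_{ij}/(2d_{\max})$.
So the previous case applies with $B=1$ and $1-q\ge\lambda_2/(2d_{\max})$, which gives $1/\gamma=O(Nd_{\max}\log N/\lambda_2)$.

\end{document}
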